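# Norm-optimal reduction of positive kernel models is a shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study globally norm-optimal model order reduction in reproducing kernel Hilbert spaces. The full-order model is a positive combination of slices of an extended totally positive kernel on an interval, such as the Gaussian, Cauchy or Szegő kernel. Although all kernel centers interact, we prove that the problem is equivalent to a shortest path problem. There is one Monge cost such that, for every order, the least squared error is the minimal sum of costs of consecutive centers, and the minimizers are the same. It follows that optimal centers of consecutive orders strictly interlace and that the least squared error is strictly convex in the order. No uniqueness is assumed. In the Hardy space $H_2$, where the positive models are the state-space-symmetric systems, we give a cost explicitly as the value of a convex least-squares problem. This yields a deterministic algorithm that finds a model of any prescribed order within a factor $1+\varepsilon$ of the global optimum, in time polynomial in the input length and $1/\varepsilon$.

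**Keywords.** Model order reduction, reproducing kernel Hilbert spaces, total positivity, global optimization, optimal quadrature.

## 1. Introduction

Model order reduction (MOR) replaces a full-order model (FOM) by a reduced-order model (ROM) of the same type with fewer terms. For linear time-invariant systems, a standard measure of quality is the $H_2$ norm of the error. An optimal ROM is then a Hermite interpolant of the FOM at its own mirrored poles [21]. The iterative rational Krylov algorithm (IRKA) [13] searches for such interpolants, and Flagg, Beattie and Gugercin [9] proved its local convergence for state-space-symmetric systems. Dózsa, Angino, Krause and Voigt [8] recently carried the interpolation conditions and iterative methods over to reproducing kernel Hilbert spaces (RKHSs). As they point out, these conditions are only necessary.

The global problem is nonconvex, and its solution need not be unique even for Markov functions [3]. The established way to certify global optimality is to enumerate the critical points algebraically [14, 19]. For a generic system of order $n$ and reduced order $r$, there are $\sum_{j=0}^r\binom{n-r-1+j}{j}2^j$ complex critical points [19], so this is feasible only for small problems.

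For positive models and totally positive kernels, the same problem is known as optimal quadrature. Existence and positivity of optimal rules are classical [4, 18], and uniqueness is known under additional hypotheses [6]. Interlacing is classical for Gaussian quadrature and for linear best approximation [22]. Dynamic programming applies when the error splits into contributions of consecutive nodes, as in piecewise linear approximation [5]. For analytic kernels no such splitting is apparent, since moving one center changes the error everywhere.

We show that the optimal error nevertheless splits. The least error $\mathcal E_r$ of order $r$ satisfies

$$\mathcal E_r^2=\min_{\sigma_1\le\dots\le\sigma_r}\ \sum_{j=0}^{r}h(\sigma_j,\sigma_{j+1}),$$

with fixed end points $\sigma_0,\sigma_{r+1}$ and a cost $h$ that does not depend on $r$. The main contributions are the following.

1. **Shortest path representation.** We prove this formula for every extended totally positive kernel and every positive FOM. Its minimizers are exactly the centers of the optimal ROMs (Theorem 5.2).
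2. **Structure of global optima.** Optimal centers of consecutive orders strictly interlace, and $\mathcal E_r^2$ is strictly convex in $r$ (Corollary 5.3).
3. **Convex edge costs in $H_2$.** For the Cauchy kernel, the cost can be taken to be the value of a band-pass weighted nonnegative least-squares problem (Theorem 6.3).
4. **A global MOR method.** $H_2$-optimal reduction of single-input single-output state-space-symmetric systems has a fully polynomial-time approximation scheme (Theorem 6.5).

The general proof shows that the interpolation conditions define an area-preserving twist map, which sends each term of a ROM to the next one. Several ingredients are borrowed. The variational view of twist maps goes back to Aubry and Le Daeron [2]. Mallet-Paret and Smith [20] used sign counting to reduce a system to the plane. Writing an action as an integral of an integer count is familiar from surface dynamics [10]. The path exchange in Corollary 5.3 is standard for Monge costs [1].

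Section 2 states the problem, and Section 3 collects preliminaries. Section 4 constructs the phase space, and Section 5 proves the representation. Section 6 treats $H_2$ and the algorithm. Section 7 discusses what remains open.

## 2. Problem statement

Let $\Omega\subseteq\mathbb R$ be an open interval, and let $\mathcal H$ be a real RKHS on $\Omega$ with kernel $\xi$ and slices $\xi_t=\xi(\cdot,t)$.

**Definition 2.1 (Extended total positivity).** A kernel $\xi\in C^\infty(\Omega^2)$ is *extended totally positive* (ETP) if
$$\det\big[\partial_x^{d_i}\partial_y^{e_j}\xi(x_i,y_j)\big]_{i,j=1}^m>0$$
for all $m$ and all $x_1\le\dots\le x_m$, $y_1\le\dots\le y_m$. Here $d_i$ counts the indices $i'<i$ with $x_{i'}=x_i$, and $e_j$ is defined likewise.

Examples are the Gaussian kernel on $\mathbb R$, the Cauchy kernel $1/(x+y)$ on $(0,\infty)$, and the Szegő kernel $1/(1-xy)$ on $(-1,1)$; see [16, 18].

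**Assumption 2.2.** The kernel is ETP, and the FOM is
$$G=\sum_{k=1}^n c_k\xi_{\lambda_k},\qquad n\ge2,\quad c_k>0,\quad \lambda_1<\dots<\lambda_n.$$
We write $\mu=\sum_kc_k\delta_{\lambda_k}$ and $\Lambda=[\lambda_1,\lambda_n]$.

**Problem statement 2.3 (Globally norm-optimal MOR).** Given $1\le r<n$, find a ROM that attains
$$\mathcal E_r=\inf\Big\{\Big\|G-\sum_{j=1}^rw_j\xi_{a_j}\Big\|:\ w_j\in\mathbb R,\ a_j\in\Omega\Big\}.$$
We call such a ROM *optimal*, and we put $\mathcal E_0=\|G\|$ and $\mathcal E_n=0$.

**Definition 2.4 (Stationary ROM).** A ROM $G_r$ with nonzero weights and centers $a_1<\dots<a_r$, $1\le r<n$, is *stationary* if $G_r(a_j)=G(a_j)$ and $G_r'(a_j)=G'(a_j)$ for all $j$.

These are the necessary conditions of [8, 21].

## 3. Preliminaries

### 3.1. Sign words

Let $\delta_t$ and $\delta_t'$ denote evaluation at $t$ of a function and of its derivative. For a finite sum $\eta=\sum_t(a_t\delta_t+b_t\delta_t')$, put
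$$\mathcal K\eta=\sum_t(a_t\xi_t+b_t\partial_t\xi_t).$$

The *word of $\eta$* is the following alternating sequence of signs. Traverse the support from left to right. Write $\operatorname{sgn}a_t$ if $b_t=0$, and write the two signs $-\operatorname{sgn}b_t,\ \operatorname{sgn}b_t$ otherwise. Then merge equal neighbors.

Let a smooth function have $Z<\infty$ zeros in $\Omega$, counted with multiplicity. Its *word* is the alternating sequence of length $Z+1$ that begins with the sign of the function to the left of all its zeros.

**Lemma 3.1 (Descartes' rule).** *If $\eta\ne0$, then $\mathcal K\eta$ has finitely many zeros, counted with multiplicity, and its word is a subsequence of the word of $\eta$.*

This is a form of the variation diminishing property [16, Chapter 5]. A proof is given in Appendix A.1.

### 3.2. Stationary and optimal ROMs

The next lemma is essentially classical [4, 18].

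**Lemma 3.2 (Positivity and existence).** *Let $1\le r<n$.*

*(a) Let $\nu$ be a signed measure with at most $r$ atoms, and let $E=\mathcal K(\mu-\nu)$ have $r$ distinct multiple zeros. Then $E\ge0$, and $\nu$ has exactly $r$ atoms, all positive. Each of the $r+1$ complementary intervals contains some $\lambda_k$.*

*(b) An optimal ROM exists. Every optimal ROM has $r$ terms and is stationary.*

*Proof.* (a) The word of $\mu-\nu$ has at most $r$ minus signs, and the word of $E$ has length at least $2r+1$. By Lemma 3.1, both equal $(+,-,\dots,-,+)$ with $r$ minus signs. All claims follow.

(b) Let $F\in\operatorname{span}\{\xi_{\sigma_1},\dots,\xi_{\sigma_r}\}$ with distinct $\sigma_j$. The $2r$ functions $\xi_{\sigma_j},\partial_{\sigma_j}\xi_{\sigma_j}$ form an extended Chebyshev system. Consider it on a compact interval with $\Lambda$ in its interior. No nonzero nonnegative element of its span is annihilated by $\mu$, since it would have $n>r$ double zeros. Under this condition, there is a positive measure $\nu$ with $r$ atoms that integrates the span exactly as $\mu$ does, namely the lower principal representation [17, Chapter II].

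The error $E=\mathcal K(\mu-\nu)$ has multiple zeros at the $\sigma_j$, so (a) applies. Hence
$$\|E\|^2\le\|E\|^2+\int E\,d\nu=\langle E,G\rangle=\langle E,G-F\rangle,\tag{3.1}$$
and $\|E\|\le\|G-F\|$. We may therefore minimize over positive measures on $\Lambda$ with at most $r$ atoms. Since $\xi>0$ on $\Lambda^2$, the sublevel sets are compact and a minimum exists.

A ROM with fewer than $r$ terms can be improved by adding a slice at a point where its error is nonzero. Stationarity follows by differentiating with respect to the weights and centers. ∎

## 4. The phase space of the interpolation conditions

We relax the interpolation conditions by adding two free terms, one on each side of $\Lambda$. The solutions then form a surface. Every statement in this section has a mirror image with left and right exchanged.

### 4.1. Configurations

Fix points $\alpha<p<\lambda_1$ and $\lambda_n<q<\beta$ in $\Omega$, and let $I=[p,q]$.

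**Definition 4.1 (Configuration).** A *configuration* is a finitely supported signed measure $\nu$ on $I\cup\{\alpha,\beta\}$ such that

- $\nu$ and its *error* $E=\mathcal K(\mu-\nu)$ are nonnegative on $I$, and
- $E$ vanishes at every atom of $\nu$ in $I$.

The atoms in $I$ are called *nodes*. The configuration $\mu$ is *trivial*. The set of all others, with the weak topology, is denoted by $\Sigma$.

By Lemma 3.2, every stationary ROM defines an element of $\Sigma$ without mass at $\alpha$ or $\beta$.

Let $\nu,\tilde\nu$ be configurations, $\eta=\tilde\nu-\nu$, and $u=\mathcal K\eta=E-\tilde E$. At a positive atom of $\eta$ in $I$ we have $\tilde E=0$, and at a negative one $E=0$. Thus
$$u(t)\,\eta\{t\}\ge0\qquad(t\in I).\tag{4.1}$$
The choice $\tilde\nu=\mu$ gives $u=E$.

More generally, let $\eta\neq0$ be as in Section 3.1, supported in $I\cup\{\alpha,\beta\}$ and without derivative terms at $\alpha,\beta$. Let $(\epsilon_1,\dots,\epsilon_\ell)$ be the word of its restriction to $I$. We say that a smooth function $f$ *matches* $\eta$ if there are points $t_1<\dots<t_\ell$ in $\Omega$ with $\epsilon_if(t_i)\ge0$.

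**Lemma 4.2 (At most one spare zero).** *Let $f$ match $\eta$, let $u=\mathcal K\eta$, and let $x,y\in\Omega$, possibly equal.*

*(a) It is impossible that $u=(x-\cdot)(y-\cdot)f$.*

*(b) If $u=(x-\cdot)f$, then $\eta\{\beta\}\ne0$. Its sign is $-\epsilon_\ell$ when $\ell\ge1$.*

*Proof.* If $\ell=0$, the word of $\eta$ has length at most two, with equality only if both outer atoms are nonzero. Lemma 3.1 then gives both claims.

Let $\ell\ge1$. If $f(t_i)=0$, we can move the zeros at $t_i$ slightly so that the sign at $t_i$ becomes $\epsilon_i$. This does not change the word of $f$, which therefore contains $(\epsilon_1,\dots,\epsilon_\ell)$. Each factor $(x-\cdot)$ appends one sign to the word.

In (a), the word of $u$ would thus contain an alternating sequence of length $\ell+2$ that starts with $\epsilon_1$. But the word of $\eta$ is a subsequence of $(-\epsilon_1,\epsilon_1,\dots,\epsilon_\ell,-\epsilon_\ell)$, which contradicts Lemma 3.1. In (b), the word of $\eta$ must contain $(\epsilon_1,\dots,\epsilon_\ell,-\epsilon_\ell)$. This requires an atom of sign $-\epsilon_\ell$ at $\beta$. ∎

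**Lemma 4.3 (Shape of a configuration).** *Let $\nu\in\Sigma$. The following statements also hold when $\mu$ is replaced by $0$.*

*(a) At each multiple zero $x\in I$ of $E$, and in particular at each zero in $(p,q)$, we have $E''(x)>0$ and $\nu\{x\}>\mu\{x\}$.*

*(b) Strictly between a node in $(p,q)$ and any other zero of $E$ in $I$ lies an atom of $\mu$. In particular, there are at most $n+1$ nodes.*

*(c) Suppose that the last node $x$ lies in $(p,q)$. If $\mu$ has no atom to the right of $x$, then $\nu\{\beta\}<0$. If $E(q)=0$, then $\nu\{\beta\}>0$.*

*Proof.* We apply Lemma 4.2 to $\eta=\mu-\nu$, using (4.1).

(a) The function $f=E/(x-\cdot)^2$ is nonnegative on $I$. It matches $\eta$ unless $\eta\{x\}<0$ and $f(x)>0$.

(b) Let $x$ be the node, and let $y>x$ be a zero with no atom of $\mu$ in $(x,y)$. By (a), all atoms of $\eta$ in $[x,y]$ are negative. The function $E/((x-\cdot)(y-\cdot))$ vanishes at $x$ and has the sign of $E$ outside $[x,y]$. So it matches $\eta$, a contradiction.

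(c) In the first case, $\epsilon_\ell=-$ and $E/(x-\cdot)$ matches $\eta$. In the second case, $\epsilon_\ell=+$ by (b), and $E/(q-\cdot)$ matches $\eta$. ∎

### 4.2. Coordinates

**Lemma 4.4 (Three coordinate systems).** *Consider the following pairs of numbers:*

*(i) the position and weight of one node in $(p,q)$;*

*(ii) $\Phi(\nu)=(\nu\{\alpha\},E(\alpha))$;*

*(iii) $(\nu\{\beta\},E(\beta))$.*

*A configuration is determined by any one of these pairs. Near each point of $\Sigma$, each pair is a homeomorphism onto an open subset of $\mathbb R^2$, and all positions and weights are Lipschitz functions of it.*

*Proof.* Let $\eta\ne0$ be the difference of two configurations that share a pair, and let $u=\mathcal K\eta$. In case (i), $u$ has a multiple zero at the common node $x$, where $\eta$ has no atom. By (4.1), $u/(x-\cdot)^2$ matches $\eta$. In case (iii), $u/(\beta-\cdot)$ matches $\eta$ although $\eta\{\beta\}=0$. Both contradict Lemma 4.2. Case (ii) is the mirror image of (iii).

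Now fix $\nu\in\Sigma$. We describe the nearby configurations by a system of equations, writing $t_\pm=\max(\pm t,0)$.

- The masses at $\alpha$ and $\beta$ are unknowns.
- Each node in $(p,q)$ contributes its position $x$ and weight $w$ as unknowns, and the equations $E(x)=E'(x)=0$.
- A simple zero of $E$ at $p$ contributes one unknown $t$, the mass $t_+$ at $p$, and the equation $E(p)=t_-$.
- A double zero at $p$ contributes unknowns $t,w$, the mass $w$ at $x=p+t_+$, and the equations $E(x)=0$, $E'(x)=t_-$.
- Zeros at $q$ are treated symmetrically.

By Lemma 4.3(a), this list covers all zeros of $E$ in $I$, and near each of them $E$ is strictly convex or strictly monotone. Weak convergence of configurations implies $C^2$ convergence of their errors on $I$. Hence the nearby configurations correspond exactly to the nearby solutions. There are two more unknowns than equations, so prescribing one of the three pairs gives a square system.

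We use Clarke's inverse function theorem [7]: a Lipschitz map has a local Lipschitz inverse if all matrices in its generalized Jacobian are nonsingular. Here these matrices are among those obtained by assigning to $t_+$ and $t_-$ the derivatives $\vartheta$ and $\vartheta-1$, with one $\vartheta\in[0,1]$ for each end of $I$.

Take a vector in the kernel of such a matrix, and mark its entries by dots. Let $\eta$ be the corresponding variation of $\nu$, and let $u=\mathcal K\eta$. The linearized equations are as follows.

| Zero of $E$ | Part of $\eta$ | Linearized equations |
|---|---|---|
| $x\in(p,q)$ | $\dot w\delta_x+w\dot x\delta_x'$ | $u(x)=0,\ u'(x)=E''(x)\dot x$ |
| simple, at $p$ | $\vartheta\dot t\delta_p$ | $u(p)=(1-\vartheta)\dot t$ |
| double, at $p$ | $\dot w\delta_p+w\vartheta\dot t\delta_p'$ | $u(p)=0,\ u'(p)=(\vartheta E''(p)+1-\vartheta)\dot t$ |

Thus (4.1) holds at every plain atom of $\eta$ in $I$. At a term $b\delta'_x$ with $b\ne0$, the function $u$ changes sign from $-\operatorname{sgn}b$ to $\operatorname{sgn}b$. So $u$ matches $\eta$ at points arbitrarily close to the support of $\eta$ in $I$. The argument of the first paragraph now gives $\eta=0$. Then $u=0$, and the table shows that the vector is zero. ∎

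Consider the connected open set
$$\mathcal A=\{(x,w):p<x<q,\ w>\mu\{x\}\}.$$

**Lemma 4.5 (Existence).** *For each $(x,w)\in\mathcal A$ there is exactly one configuration $\nu_{x,w}$ with a node of weight $w$ at $x$. It stays bounded when $w$ is bounded and $x$ stays in a compact subset of $(p,q)$. It tends to $\mu$ when $(x,w)\to(x_0,w_0)$ with $p<x_0<q$ and $w_0\le\mu\{x_0\}$.*

*Proof.* The set of attained points of $\mathcal A$ is nonempty by Lemma 3.2 and open by Lemma 4.4. Let attained points $(x_i,w_i)$, with configurations $\nu_i$, tend to $(x_0,w_0)$, where $p<x_0<q$.

Suppose that the total variations $M_i$ of the $\nu_i$ tend to infinity. A subsequence of $\nu_i/M_i$ converges to a nontrivial configuration for $\mu=0$ whose error vanishes at $x_0$. By Lemma 4.3(a), this limit has positive mass at $x_0$, and its error has positive second derivative there. For large $i$, the point $x_i$ is then the only node of $\nu_i$ near $x_0$. So that mass equals $\lim w_i/M_i=0$, a contradiction.

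Thus the $\nu_i$ are bounded, and their limit points are configurations with mass at least $w_0$ at $x_0$. By the same argument, a nontrivial limit point has mass exactly $w_0$ there, and then $w_0>\mu\{x_0\}$. This proves the last claim. It also shows that the attained set is closed in $\mathcal A$, hence equal to $\mathcal A$. ∎

### 4.3. The twist property

Fix $y\in(p,q)\cup\{\infty\}$. We call $(x,w)\in\mathcal A$ *short* if $\nu_{x,w}$ has a positive atom in $(x,y)$. For $y<\infty$, we call it *long* if there is no node in $(x,y]$. For $y=\infty$, we call it *long* if $x$ is the last node and $\nu_{x,w}\{\beta\}<0$.

A point is neither short nor long exactly when $y$ is the next atom after $x$. For $y=\infty$ this means that no further atom exists.

**Lemma 4.6 (Twist).** *The short points and the long points form open subsets of $\mathcal A$. For each $x$ there is a finite threshold $w^+(x,y)\ge\mu\{x\}$ such that $(x,w)$ is short exactly for $w<w^+(x,y)$ and long exactly for $w>w^+(x,y)$. Moreover, $w^+(x,y)>\mu\{x\}$ if and only if $(x,y)$ contains some $\lambda_k$.*

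*Proof.* Positive atoms persist under perturbation, so the short set is open. At a long point, Lemma 4.3(a),(c) gives $E''(x)>0$ and $E>0$ on $(x,y]\cap I$. So the long set is open too.

Let $w<\tilde w$, $\nu=\nu_{x,w}$, $\tilde\nu=\nu_{x,\tilde w}$, $\eta=\tilde\nu-\nu$ and $u=\mathcal K\eta$. Then $\eta\{x\}>0$, and $u$ has a multiple zero at $x$. Let $y_0$ be the next node of $\nu$ after $x$, or $q$ if there is none. Suppose that $\tilde\nu$ has a node in $(x,y_0]$, and let $z$ be the first one. Then $\eta$ has no atom in $(x,z)$, and $u(z)\ge0$.

- If $\eta\{z\}\ge0$, then $u/(x-\cdot)^2$ matches $\eta$, with $z$ used in place of $x$.
- If $\eta\{z\}<0$, then $z$ is a node of both configurations. If moreover $z<q$, then $u/((x-\cdot)(z-\cdot))$ vanishes at $x$ and $z$ and matches $\eta$.

By Lemma 4.2(a), the only remaining possibility is that $z=q$ is a common node. In particular, if $x$ is the last node of $\nu$, it is also the last node of $\tilde\nu$. In that case $u/(x-\cdot)$ matches $\eta$, and Lemma 4.2(b) gives $\tilde\nu\{\beta\}<\nu\{\beta\}$. We conclude that if $(x,w)$ is not short, then $(x,\tilde w)$ is long for every $\tilde w>w$.

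Next let $w\to\infty$ and normalize $\nu_{x,w}$ by its total variation. A limit point is a configuration for $\mu=0$ with a node at $x$. By Lemma 4.3, its error has no other zero in $I$, and its mass at $\beta$ is negative. So long weights exist, and we let $w^+(x,y)$ be their infimum. If the threshold lies in $\mathcal A$, it is neither short nor long, by openness.

If $(x,y)$ contains some $\lambda_k$, then weights close to $\mu\{x\}$ are short, because $\nu_{x,w}\to\mu$. The converse follows from Lemma 4.3(b),(c). ∎

By openness, $w^+(\cdot,y)$ is upper semicontinuous, and it is continuous wherever $w^+(x,y)>\mu\{x\}$. We write $w^-(y,x)$, with $y\in\{-\infty\}\cup(p,q)$, for the mirrored threshold. At this weight, $y$ is the atom preceding $x$.

## 5. The shortest path representation

By Lemma 4.4, $\Phi$ identifies $\Sigma$ with an open subset of $\mathbb R^2\setminus\{0\}$. Let $dA$ be twice Lebesgue measure in these coordinates.

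**Definition 5.1 (Gaps and costs).** A *gap* of $\nu\in\Sigma$ is an open interval between two consecutive positive atoms of $\nu$, at least one of which lies in $\Lambda$. For $x\le y$ in $\Lambda\cup\{\pm\infty\}$, let
$$h(x,y)=\int_\Sigma\#\{\text{gaps of }\nu\text{ contained in }(x,y)\}\,dA(\nu).$$
For $\sigma_1\le\dots\le\sigma_r$ in $\Lambda$, with $\sigma_0=-\infty$ and $\sigma_{r+1}=\infty$, let
$$W(\sigma)=\sum_{j=0}^rh(\sigma_j,\sigma_{j+1}).$$

Thus $W(\sigma)$ is the total measure of the gaps that contain no $\sigma_j$.

This measure is finite. Indeed, $w^+(\cdot,\infty)$ and $w^-(-\infty,\cdot)$ are bounded on $\Lambda$ by upper semicontinuity. By Lemma 4.5, the configurations that have a gap therefore form a bounded set, and each has at most $n+2$ gaps.

The map $(x,w)\mapsto\Phi(\nu_{x,w})$ is locally bi-Lipschitz on the connected set $\mathcal A$. Its Jacobian is therefore nonzero almost everywhere and has constant sign. Let $\varrho$ be twice its modulus. The configurations with a prescribed node in $\Lambda$ form a null set, so $W$ is continuous. Counting gaps by their left or right end points gives
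$$h(x,y)=\int_x^{\lambda_n}\!\!\int_{\mu\{t\}}^{w^+(t,y)}\varrho\,dw\,dt\quad(x\in\Lambda),\qquad h(x,y)=\int_{\lambda_1}^{y}\!\int_{\mu\{t\}}^{w^-(x,t)}\varrho\,dw\,dt\quad(y\in\Lambda).\tag{5.1}$$

Finally, $h$ satisfies the Monge inequality
$$h(x,y')+h(x',y)\le h(x,y)+h(x',y')\qquad(x\le x'\le y'\le y),\tag{5.2}$$
because the contribution of each single gap does.

**Theorem 5.2 (Shortest path representation).** *Under Assumption 2.2, let $1\le r<n$.*

*(a) A stationary ROM, including its order, is determined by its smallest center. It is also determined by its largest center.*

*(b) If $G_r$ is stationary with centers $a=(a_1,\dots,a_r)$, then $\|G-G_r\|^2=W(a)$.*

*(c) We have*
$$\mathcal E_r^2=\min_{\lambda_1\le\sigma_1\le\dots\le\sigma_r\le\lambda_n}W(\sigma),$$
*and the minimizers are exactly the tuples of centers of optimal ROMs.*

*Proof.* (a) Let $\nu^*=\sum_jw_j\delta_{a_j}$ be the configuration of a stationary ROM, and put $a_0=-\infty$, $a_{r+1}=\infty$. By Lemma 4.6,
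$$w_j=w^-(a_{j-1},a_j)=w^+(a_j,a_{j+1}).$$
So $a_1$ determines $w_1$, and hence $\nu^*$ by Lemma 4.4. The same holds for $a_r$.

(b) Write $\Phi=(X,Y)$ and $\theta=-2Y\,dX$. On $\mathcal A$ we have $d\theta=\pm\varrho\,dx\wedge dw$ with a fixed sign. Along Lipschitz curves in $\Sigma$,
$$d\|E\|^2=\theta-2E(\beta)\,d\nu\{\beta\}.\tag{5.3}$$
Indeed, a node contributes $-2(E(x)\,dw+wE'(x)\,dx)$ to the differential. This vanishes in $(p,q)$. It also vanishes at $p$ and $q$, because $t_-\,dt_+=0$ almost everywhere.

*Step 1: curves from $\mu$ to $\nu^*$.* For $1\le j\le r$, let $C_j$ be the curve $w\mapsto\nu_{a_j,w}$ with $\mu\{a_j\}<w\le w_j$. By Lemma 4.5, it runs from $\mu$ to $\nu^*$.

Let $\lambda$ be the largest FOM center below $a_{j+1}$. By Lemma 3.2, $\lambda>a_j$. Consider the graph of the continuous function $w^+(\cdot,a_{j+1})$ over $[a_j,\lambda)$. At $x=a_j$ its configuration is $\nu^*$. As $x\uparrow\lambda$, its configuration tends to $\mu$, by upper semicontinuity and $w^+(\lambda,a_{j+1})=\mu\{\lambda\}$. Different points of the graph give different configurations, since $x$ is the atom preceding $a_{j+1}$.

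For $j<r$, the graph therefore traces $C_{j+1}$ exactly once. For $j=r$, it traces a curve $C_{r+1}$ on which $\nu\{\beta\}=0$. Likewise, the graph of $w^-(-\infty,\cdot)$ over $(\lambda_1,a_1]$ traces a curve $C_0$ on which $X=0$. We orient these curves from $\mu$ to $\nu^*$. Each runs injectively along a coordinate line of Lemma 4.4, so the curves and the graphs are locally rectifiable.

The curve $C_{r+1}$ also has finite length near $\mu$. Its nodes lie to the left of $\lambda_n$, so there are at most $n$ of them by Lemma 4.3(b). Near $\mu$ there is then exactly one node close to each $\lambda_k$. At $\nu=\mu$, the Jacobian of the $2n$ equations $E(x_k)=E'(x_k)=0$ with respect to weights and positions is a scaled Gram matrix of the $\xi_{\lambda_k}$ and $\partial_{\lambda_k}\xi_{\lambda_k}$. It is invertible by extended total positivity. So this end of $C_{r+1}$ lies on a smooth curve parametrized by $X$. Now (5.3) gives
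$$\int_{C_{r+1}}\theta=\|G-G_r\|^2.\tag{5.4}$$

*Step 2: Green's formula.* Define the regions
$$U_0=\{(x,w)\in\mathcal A:x<a_1,\ w<w^-(-\infty,x)\},$$
$$U_j=\{(x,w)\in\mathcal A:x>a_j,\ w<w^+(x,a_{j+1})\}\qquad(1\le j\le r).$$
By (5.1), $\int_{U_j}\varrho=h(a_j,a_{j+1})$ for $0\le j\le r$.

Choose a smooth function $\chi$ on $\mathbb R^2$ that vanishes near $0$ and equals $1$ outside the unit disk. Put $\theta_\tau=\chi(\Phi/\tau)\,\theta$. Then
$$d\theta_\tau=\psi(\Phi/\tau)\,d\theta,\qquad\psi=\chi+Y\partial_Y\chi.$$
The function $\psi$ is bounded and equals $1$ outside the unit disk.

By Lemma 4.5, $\theta_\tau$ vanishes near the part of $\partial U_j$ that lies outside $\mathcal A$. The rest of $\partial U_j$ consists of a vertical segment and one of the graphs of Step 1. Green's formula, which holds for Lipschitz functions by mollification, gives
$$\int_{U_j}d\theta_\tau=\int_{C_{j+1}}\theta_\tau-\int_{C_j}\theta_\tau\qquad(0\le j\le r).$$
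The sum over $j$ telescopes, and $\theta_\tau=0$ on $C_0$. Letting $\tau\to0$, dominated convergence and (5.4) give $\pm W(a)=\|G-G_r\|^2$. Since $W\ge0$ and the right side is positive, (b) follows.

(c) Let $\sigma$ minimize the continuous function $W$. Call an interval $(\sigma_j,\sigma_{j+1})$ *occupied* if it contains some $\lambda_k$. Since $r<n$, at least one is occupied. For $1\le j\le r$, put $w_j^-=w^-(\sigma_{j-1},\sigma_j)$ and $w_j^+=w^+(\sigma_j,\sigma_{j+1})$.

Let $(\sigma_{j-1},\sigma_j)$ be occupied, so that $w_j^->\mu\{\sigma_j\}$. Suppose that $w_j^+<w_j^-$, and choose $w_0$ strictly between them. By the openness in Lemma 4.6,
$$w^+(t,\sigma_{j+1})<w_0<w^-(\sigma_{j-1},t)$$
for all $t$ near $\sigma_j$. Since the interval is occupied, we may move $\sigma_j$ slightly to the left, to a point $s$. By (5.1), this lowers $W$ by
$$\int_s^{\sigma_j}\!\int_{w^+(t,\sigma_{j+1})}^{w^-(\sigma_{j-1},t)}\varrho\,dw\,dt>0,$$
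a contradiction. Hence $w_j^+\ge w_j^->\mu\{\sigma_j\}$, and $(\sigma_j,\sigma_{j+1})$ is occupied too.

Together with the mirrored argument, this shows that all intervals are occupied and that $w_j^-=w_j^+=:w_j$ for all $j$. For $j<r$, the node following $\sigma_j$ in $\nu_{\sigma_j,w_j}$ is $\sigma_{j+1}$, and its weight must be $w_{j+1}^-=w_{j+1}$. So all the configurations $\nu_{\sigma_j,w_j}$ coincide. Their only atoms are $\sigma_1,\dots,\sigma_r$, and they define a stationary ROM.

By (b), $\min W\ge\mathcal E_r^2$. Conversely, an optimal ROM is stationary, so its centers satisfy $W(a)=\mathcal E_r^2$. This proves the formula and identifies the minimizers. ∎

**Corollary 5.3 (Interlacing and convexity).** *Let $1\le r<n$.*

*(a) If $a$ and $b$ are the centers of any optimal ROMs of orders $r$ and $r+1$, then*
$$b_1<a_1<b_2<\dots<a_r<b_{r+1}.$$

*(b) If $a$ and $b$ are the centers of two different optimal ROMs of order $r$, then, up to exchanging their names, $a_1<b_1<a_2<\dots<a_r<b_r$.*

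*(c) We have $\mathcal E_{r-1}^2+\mathcal E_{r+1}^2>2\mathcal E_r^2$.*

*Proof.* If $a_i\le b_j\le b_{j+1}\le a_{i+1}$, we can exchange tails and form
$$a'=(a_1,\dots,a_i,b_{j+1},\dots),\qquad b'=(b_1,\dots,b_j,a_{i+1},\dots).$$
By (5.2), $W(a')+W(b')\le W(a)+W(b)$.

(a) For $r+1=n$, this is Lemma 3.2(a). Otherwise, suppose that $a_i\le b_i$ for some $i\in\{1,\dots,r\}$, and take the largest such $i$. Exchange tails with $j=i$. The new tuples have lengths $r+1$ and $r$, so both minimize $W$. Then $a'$ and $a$ belong to stationary ROMs of different orders with the same smallest center. This contradicts Theorem 5.2(a). So $b_i<a_i$ for all $i$, and symmetrically $a_i<b_{i+1}$.

(b) By Theorem 5.2(a), we may assume $a_1<b_1$. Suppose that $a_i<b_i$ and $b_{i+1}\le a_{i+1}$ for some $1\le i<r$. Exchanging tails with $j=i$ gives an optimal tuple that starts with $a_1$ and ends with $b_r$. It equals both $a$ and $b$, a contradiction. So $a_j<b_j$ for all $j$. By (a), a center of an optimal ROM of order $r+1$ lies strictly above $b_j$ and strictly below $a_{j+1}$.

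(c) Let $r\ge2$, and let $a$ and $b$ be optimal tuples of lengths $r-1$ and $r+1$. If $r+1=n$, then $W(b)=0=\mathcal E_n^2$, because every gap contains some $\lambda_k$ by Lemma 4.3. Take the largest $i\in\{0,\dots,r-1\}$ with $a_i\le b_{i+1}$, and exchange tails with $j=i+1$. Both new tuples have length $r$, so $2\mathcal E_r^2\le\mathcal E_{r-1}^2+\mathcal E_{r+1}^2$. Under equality, both would be optimal. But $a'$ starts with $a_1$ if $i\ge1$, and $b'$ ends with $a_{r-1}$ if $i=0$. This contradicts Theorem 5.2(a).

For $r=1$, let $F_1+F_2$ be an optimal model with two terms. Both terms are positive multiples of slices, so
$$\mathcal E_0^2+\mathcal E_2^2=\|G-F_1\|^2+\|G-F_2\|^2+2\langle F_1,F_2\rangle>2\mathcal E_1^2.\qquad∎$$

## 6. A globally optimal MOR method in $H_2$

We now take $\xi(s,t)=1/(s+t)$ on $(0,\infty)$. The norm is that of $H_2(\mathbb C^+)$,
$$\|F\|^2=\frac1{2\pi}\int_{\mathbb R}|F(\mathrm i\omega)|^2\,d\omega.$$
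The positive models $\sum_kc_k/(s+\lambda_k)$ are the transfer functions $b^\top(sI-A)^{-1}b$ of systems with $A=A^\top$ negative definite [9]. In this case the area integral can be replaced by an explicit cost. The proofs below do not use Sections 4 and 5.

### 6.1. Convex edge costs

Let $M=\sum_kc_k$. Let $\mathcal P$ be the convex set of all models $\int(s+t)^{-1}d\nu(t)$ in which $\nu$ is a positive measure on $\Lambda$ of mass at most $M$. Their order is not restricted. We refer to the support of $\nu$ as the set of centers.

The first part of the next lemma is the classical formula for multipoint Padé approximants of Markov functions [11].

**Lemma 6.1 (Positive interpolants).** *Let $r<n$, let $\sigma_1,\dots,\sigma_r\in\mathbb C^+$, and put $P(s)=\prod_j(s-\sigma_j)(s-\bar\sigma_j)$. There is $G_\sigma\in\mathcal P$ of order $r$ whose error $E=G-G_\sigma$ is nonnegative on $(0,\infty)$ and vanishes at the zeros of $P$, with multiplicity.*

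*Consequently, $\mathcal E_r$ is attained in $\mathcal P$, and it is also the least error among all complex rational functions in $H_2(\mathbb C^+)$ of degree at most $r$.*

*Proof.* Let $Q$ be the orthogonal polynomial of degree $r$ for the positive measure $d\mu(t)/P(-t)$. Choose $\nu$ so that $d\nu(t)/P(-t)$ is the associated Gauss rule, and put $G_\sigma=\mathcal K\nu$. The function
$$t\mapsto\frac1{s+t}\Big(1-\frac{P(s)\,Q(t)^2}{P(-t)\,Q(-s)^2}\Big)$$
is a polynomial of degree at most $2r-1$ divided by $P(-t)$. So $\mu-\nu$ annihilates it, and
$$E(s)=\frac{P(s)}{Q(-s)^2}\int\frac{Q(t)^2}{P(-t)(s+t)}\,d\mu(t).$$
This gives the zeros and the sign of $E$. Letting $s\to\infty$ in $sE(s)\ge0$ shows that $\nu$ has mass at most $M$.

If $F\in H_2(\mathbb C^+)$ has denominator $\prod_j(s+\bar\sigma_j)$, then $\langle E,F\rangle=0$. As in (3.1), we obtain $\|E\|\le\|G-F\|$. Together with Lemma 3.2(b), this proves the last claim. ∎

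For real $\sigma$, the model $G_\sigma$ is the Hermite interpolant computed in one step of IRKA.

**Definition 6.2 (Band-pass costs).** For $x\le y$ in $\Lambda\cup\{0,\infty\}$, let
$$\phi_{x,y}(s)=\frac{s^2}{s^2-x^2}-\frac{s^2}{s^2-y^2},\qquad\|F\|_{x,y}^2=\frac1{2\pi}\int_{\mathbb R}|F(\mathrm i\omega)|^2\phi_{x,y}(\mathrm i\omega)\,d\omega.$$
The second fraction is read as $0$ when $y=\infty$. Put
$$\hat h(x,y)=\min\big\{\|G-F\|_{x,y}^2:\ F\in\mathcal P\text{ has no centers in }(x,y)\big\}.$$
Let $\hat W(\sigma)=\sum_{j=0}^r\hat h(\sigma_j,\sigma_{j+1})$, now with $\sigma_0=0$ and $\sigma_{r+1}=\infty$.

The weight
$$\phi_{x,y}(\mathrm i\omega)=\frac{\omega^2}{\omega^2+x^2}-\frac{\omega^2}{\omega^2+y^2}$$
lies in $[0,1]$, so $\hat h(x,y)$ is the value of a convex least-squares problem. Enlarging $(x,y)$ raises the weight and shrinks the feasible set. Hence $\hat h$ is monotone under inclusion of intervals. Also $\hat h(x,x)=\hat h(0,\lambda_1)=0$.

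**Theorem 6.3 (Explicit shortest path representation).** *Let $1\le r<n$, let $\sigma_1\le\dots\le\sigma_r$ lie in $\Lambda$, and let $F\in\mathcal P$ have all its centers among the $\sigma_j$. Then*
$$\|G-G_\sigma\|^2\le\hat W(\sigma)\le\|G-F\|^2.\tag{6.1}$$
*In particular, $\mathcal E_r^2=\min_\sigma\hat W(\sigma)$, and $G_\sigma$ is a globally optimal ROM for every minimizer $\sigma$.*

*Proof.* The weights telescope:
$$\sum_{j=0}^r\phi_{\sigma_j,\sigma_{j+1}}=1.\tag{6.2}$$
The model $F$ is feasible in each of the $r+1$ minimization problems. This gives the second inequality.

For the first, let $E=G-G_\sigma$, and fix $(x,y)=(\sigma_j,\sigma_{j+1})$. The function $E$ has multiple zeros at the poles of $\phi_{x,y}$ in $\mathbb C^+$, and these poles are simple. So $\phi_{x,y}E$ lies in $H_2(\mathbb C^+)$ and vanishes at those points. The reproducing property gives
$$\langle E,\xi_t\rangle_{x,y}=\langle\phi_{x,y}E,\xi_t\rangle=(\phi_{x,y}E)(t)\qquad(t>0).$$
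We have $E(t)\ge0$, and $\phi_{x,y}(t)\le0$ for $t\notin[x,y]$. Hence $\langle E,H\rangle_{x,y}\le0$ for every $H\in\mathcal P$ without centers in $(x,y)$. For such $H$,
$$\|G-H\|_{x,y}^2\ge2\langle E,G-H\rangle_{x,y}-\|E\|_{x,y}^2\ge2\langle E,G\rangle_{x,y}-\|E\|_{x,y}^2.$$
Minimizing over $H$, summing over $j$ and using (6.2), we obtain
$$\hat W(\sigma)\ge2\langle E,G\rangle-\|E\|^2=\|E\|^2+2\langle E,G_\sigma\rangle\ge\|E\|^2.$$
The last step uses $E\ge0$ and the positivity of the weights of $G_\sigma$.

The first inequality in (6.1) gives $\hat W\ge\mathcal E_r^2$. The second, applied to an optimal ROM in $\mathcal P$, shows that this value is attained. ∎

### 6.2. The algorithm

Let $c_k$, $\lambda_k$ and $\varepsilon\in(0,1]$ be rational. We measure running time in bit operations.

**Lemma 6.4 (Subroutines).**

*(a) A rational $\tau$ with $0<\tau\le\mathcal E_r^2$ can be computed in polynomial time.*

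*(b) For rational or infinite end points $x,y$ and rational $\Delta>0$, the cost $\hat h(x,y)$ can be computed within $\Delta$ in time polynomial in the encoding lengths of $G,x,y,\Delta$.*

The proof is given in Appendix A.2.

The algorithm rounds costs to multiples of a unit $\Delta$, as in the approximation scheme for the knapsack problem [15]. For each budget it stores the farthest point that can be reached.

Given $\Delta$, choose an equidistant grid on $\Lambda$ with $2^m$ cells. It should be so fine that rounding the centers of a model in $\mathcal P$ to the grid changes its squared error by at most $\Delta$. Since $\|\xi_t-\xi_{t'}\|\le\lambda_1^{-3/2}|t-t'|$ on $\Lambda$, a value of $m$ polynomial in the encoding lengths suffices. The grid is only searched by bisection.

Let $x$ be $0$ or a grid point, and let $k\ge0$ be an integer. A grid point $y\ge x$ *passes* if the value of $\hat h(x,y)$, computed within $\Delta/2$, is at most $(k+\frac12)\Delta$. The point $\max(x,\lambda_1)$ passes. Bisection therefore finds a passing point $R(x,k)$ that either equals $\lambda_n$ or has a successor that fails. By the monotonicity of $\hat h$,
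$$\hat h(x,R(x,k))\le(k+1)\Delta,\qquad R(x,k)\ge y\ \text{ for every grid point }y\ge x\text{ with }\hat h(x,y)\le k\Delta.\tag{6.3}$$

**Algorithm 6.1 (Shortest path MOR in $H_2$).**

*Require:* FOM $G$, order $1\le r<n$, tolerance $\varepsilon$.

1. Compute $\tau$ from Lemma 6.4.
2. For each power of two $\Delta$ between $\varepsilon\tau/(4r+2)$ and $\|G\|^2$, do the following.
   - For integers $0\le K\le8r/\varepsilon$, set $T(0,K)=0$ and
   $$T(j,K)=\max_{0\le k\le K}R\big(T(j-1,K-k),k\big)\qquad(j=1,\dots,r).$$
   - For each $K$, trace the maxima back from $T(r,K)$ to obtain $\sigma_1\le\dots\le\sigma_r$, and form $G_\sigma$.
3. Return the model with the smallest error among all those formed.

**Theorem 6.5 (Fully polynomial approximation scheme).** *Algorithm 6.1 runs in time polynomial in the input length and $1/\varepsilon$. It returns a stable state-space-symmetric ROM $G_r$ of order $r$ with*
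$$\|G-G_r\|^2\le(1+\varepsilon)\,\mathcal E_r^2.$$

*Proof.* There are polynomially many values of $\Delta$ and polynomially many calls of $R$. Each call takes polynomial time by Lemma 6.4. The numerator and denominator of $G_\sigma$, and its squared error, are rational and are obtained from linear systems of polynomial size. This proves the time bound.

Consider the value of $\Delta$ with
$$(2r+1)\Delta\le\varepsilon\mathcal E_r^2<(4r+2)\Delta.$$
Round the centers of an optimal ROM in $\mathcal P$ to grid points $a_1\le\dots\le a_r$, and put $a_0=0$. By (6.1), $\hat W(a)\le\mathcal E_r^2+\Delta$. Let
$$k_j=\lceil\hat h(a_{j-1},a_j)/\Delta\rceil,\qquad K_j=k_1+\dots+k_j.$$
Then $K_r\le(4r+2)/\varepsilon+r+1\le8r/\varepsilon$.

We show by induction that $T(j,K_j)\ge a_j$. Let $x=T(j-1,K_{j-1})\ge a_{j-1}$. If $x\ge a_j$, then $R(x,k_j)\ge a_j$. Otherwise $\hat h(x,a_j)\le k_j\Delta$ by monotonicity, and (6.3) gives the same conclusion.

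Let $\sigma$ be the tuple traced back from $T(r,K_r)$. By (6.3), its first $r$ edges cost at most $(K_r+r)\Delta$ in total. Its last edge costs at most $\hat h(a_r,\infty)$, since $\sigma_r\ge a_r$. Therefore
$$\|G-G_\sigma\|^2\le\hat W(\sigma)\le\hat W(a)+2r\Delta\le\mathcal E_r^2+(2r+1)\Delta\le(1+\varepsilon)\mathcal E_r^2.\qquad∎$$

**Remark 6.6.**

(a) The guarantee is relative to the optimal error, which may be exponentially small compared with $\|G\|$. The order is not increased, and the comparison is with all stable ROMs of that order, including complex ones.

(b) The substitution $s=(1+x)/(1-x)$ turns the Cauchy kernel into a positive rescaling of the Szegő kernel. The results of this section therefore carry over to positive models with real centers in $H_2(\mathbb D)$.

## 7. Conclusions

For positive models and ETP kernels, globally norm-optimal MOR is a shortest path problem with a Monge cost. The optimal ROMs of all orders consequently have interlacing centers, and each additional term reduces the squared error by strictly less than the previous one. In $H_2$, the edge costs are values of convex problems, and the global optimum can be approximated to any relative accuracy in fully polynomial time.

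The running time bound is proved only for the Cauchy and Szegő kernels. For other ETP kernels, including the Gaussian, an efficient way to evaluate $h$ remains to be found. We also do not know whether the dependence on $1/\varepsilon$ can be made logarithmic. The proofs use the positivity of the FOM and the order of the real line, so they do not cover signed FOMs or centers in higher dimensions. The algorithm has not been tested numerically.

## Appendix A

### A.1. Proof of Lemma 3.1

Let $V$ be spanned by the slices $\xi_t$ at the support points of $\eta$, together with $\partial_t\xi_t$ wherever $b_t\neq0$. Let $d=\dim V$. By extended total positivity, any set of at most $d$ Hermite conditions is independent on $V$. So $u=\mathcal K\eta$ has $Z<d$ zeros.

Split its multiple zeros into nearby distinct points. The divided differences at these points converge to the Hermite conditions, which have rank $Z$. Hence there are $\tilde u\in V$ that vanish at the split points and converge to $u$. After division by the $Z$ linear factors, they converge locally uniformly to a function without zeros. So, for a sufficiently small splitting, $\tilde u$ takes the signs of the word of $u$ strictly at $Z+1$ increasing points. Its coefficients still have the word of $\eta$.

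Now replace each $\partial_t\xi_t$ by a forward difference quotient with a small step. The $Z+1$ signs persist, and the coefficient vector has the word of $\eta$. If a matrix $B$ has positive minors, then the sign word of $Bv$ is a subsequence of that of $v$ [16, Chapter 5]. Applying this to the kernel matrix completes the proof. ∎

### A.2. Proof of Lemma 6.4

(a) Consider the Loewner matrix
$$\mathbb L(F)=\Big[\frac{F(i)-F(n+j)}{n+j-i}\Big]_{i,j=1}^n.$$
For $F=\xi_t$, its entries are $1/((i+t)(n+j+t))$. So $\mathbb L(F)$ is singular for every model with $r<n$ terms. On the other hand, $\mathbb L(G)$ is a product of two Cauchy matrices and a positive diagonal matrix, and hence nonsingular.

Since $|F(s)|\le\|F\|$ for real $s\ge1$, we have $\|\mathbb L(F)\|_2\le2n\|F\|$. Thus $2n\,\mathcal E_r$ is at least the smallest singular value of $\mathbb L(G)$. We may take $\tau=(2n\|\mathbb L(G)^{-1}\|_{\mathrm F})^{-2}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

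(b) Write $\Lambda\setminus(x,y)$ as a union of $O(1+\log(\lambda_n/\lambda_1))$ intervals $[a-b,a+b]$ with rational $0\le b\le a/3$. For $t=a+bz$ with $|z|\le1$,
$$\frac1{s+t}=\sum_{l\ge0}\frac{(-bz)^l}{(s+a)^{l+1}}.$$
Truncating after degree $d$ changes a model in $\mathcal P$ by at most $3^{-d}M\lambda_1^{-1/2}$ in norm. Since $\|\cdot\|_{x,y}\le\|\cdot\|$, an even $d$ of polynomial size changes the optimal value by at most $\Delta/2$.

The truncated objective is a convex quadratic function of the moments $m_0,\dots,m_d$ of one positive measure on $[-1,1]$ per interval. Its coefficients are rational and computable in polynomial time by residues. A vector is such a moment sequence exactly when the Hankel matrices $[m_{i+j}]$ and $[m_{i+j}-m_{i+j+2}]$ are positive semidefinite [17]. Together with the bound $M$ on the total mass, this gives an exact polynomial-time membership test.

The feasible set is convex and compact, and all its coordinates are bounded by $M$. Take the origin and, for each interval, the moment vectors of the mass $M$ placed at $d+1$ equidistant points of $[-1,1]$. These feasible points span a full-dimensional rational simplex. The simplex contains a computable ball whose center and radius have polynomial encoding length.

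Given a membership test and explicit inner and outer balls, a convex function can be minimized to accuracy $\Delta/2$ in time polynomial in the encoding lengths [12, Theorem 4.3.13]. This proves the claim. ∎
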